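# Optimal Arms for Distribution Learning from Indirect Samples via Random Spanning Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden variable $X$ has an unknown distribution $p$ on $n$ symbols. At each step a learner chooses a function $g$, called an arm, and observes $g(X)$ for a fresh copy of $X$. We ask which arms are best if the only restriction is that each has at most $m$ outputs. For $m=2$ and every positive $p$, the optimal mean-squared error after $t$ steps is asymptotic to $(\operatorname{tr}\Sigma^{1/2})^2/t$, where $\Sigma=\operatorname{diag}(p)-pp^\top$. It is attained by asking which tree of a random spanning forest contains $X$. For almost every $p$, the smallest optimal design has exactly $\binom n2$ arms. The one-bit solution extends to every error measured by the energy of an electrical network, including the error of the cumulative distribution. With $m$ outputs, the optimal error is divided by exactly $m-1$ over an explicit range of $m$. Outside that range we determine it within a factor of two for all networks, and within one output symbol for the squared error.

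## I. Introduction

A survey that cannot ask for a person's income can often ask a question about it that has two or three possible answers. A sensor that cannot transmit its reading can often transmit a bit or two. In both cases the accuracy of the final estimate depends on which questions are asked.

Gupta, Joshi and Yağan [1] model such questions as arms $g_1(X),\dots,g_K(X)$ and study how to share the samples among a given set of arms. Their one lower bound that does not depend on the arms, the "crude" bound $\sum_j p_j(1-p_j)/t$, is the error of observing $X$ itself. Here we ask what replaces this bound when no arm has more than $m$ outputs, and which arms attain it. This is an optimization over exponentially many partitions of the alphabet. For $m=2$, and for a range of larger $m$, it has a closed-form solution.

### A. Related Prior Work

An arm with $2^b$ outputs is a $b$-bit quantizer, so the problem is related to estimation under communication constraints. There the worst-case squared error has order $n/(mt)$ for $m\le n$ [2], [3]. The closest work is by Chen, Kairouz and Özgür [4]. For large $t$ they achieve error of order $\max\{1,(\sum_j\sqrt{p_j})^2/m\}/t$. Under a restriction on $p$, they also give a local lower bound that matches up to a factor $\log n$. These results do not identify the constant or the optimal arms.

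Our lower bounds use established tools: the van Trees inequality [5] and a bound on the trace of the Fisher information, as in [3]. The step from a trace bound to the squared trace of a square root is used by Gill and Massar [6] in quantum state estimation. Their bound is attained for a qubit, which can be measured along any direction. An arm can measure only along indicator functions of sets, so attainability is the main issue here. It fails for general quadratic errors (Remark 1).

Our constructions use random spanning forests. By results of Avena and Gaudillière [7], averaging a function over the trees of a suitable random forest gives a resolvent of the graph in expectation; see Pilavcı et al. [8, Eq. (20)]. In that identity the number of trees is random, whereas we need it fixed. We achieve this by transferring Sampford's survey sampling design [9] from subsets to forests.

### B. Main Contributions

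We i) find the exact optimal error and an optimal design with binary arms, for every positive distribution and every network norm; ii) show that every resolvent of integer trace $m$ is an average over partitions with exactly $m$ cells, which gives exact optima for larger $m$; iii) determine how many binary arms an optimal design needs for the squared error; and iv) give a two-round algorithm that attains the optimal error without knowing $p$.

## II. Problem Formulation

Let $X$ take values in $\{1,\dots,n\}$, with distribution $p$ and $p_j>0$ for all $j$. The level sets of an arm are its *cells*. Fix $2\le m\le n$. At each step an algorithm chooses any arm with at most $m$ cells, using the past and independent randomness. It then sees which cell contains a fresh copy of $X$. A known noisy channel with $m$ outputs is a random choice among such arms, so our lower bounds cover noisy channels too.

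**Definition 1 (Estimation error).** Let $\|\cdot\|$ be an inner-product norm on $\mathcal T=\{v\in\mathbb R^n:\sum_jv_j=0\}$. After $t$ steps the algorithm returns a vector $\tilde p(t)$ whose entries sum to one. When the true distribution is $\theta$, its error is
$$\varepsilon_\theta(t)=\mathbb E_\theta\|\tilde p(t)-\theta\|^2 .$$
The norm is a *network norm* if $\|v\|^2=v^\top L^+v$, where $L$ is the Laplacian of a connected graph on the alphabet with conductances $c_{ij}\ge0$, and $L^+$ is its pseudoinverse.

**Example 1.** The complete graph with $c_{ij}=1/n$ gives the *squared error* $\sum_jv_j^2$ of [1]. More generally, $c_{ij}=a_ia_j/\sum_la_l$ gives $\sum_jv_j^2/a_j$ for any positive weights $a_j$.

**Example 2.** The path with unit conductances gives the *cumulative error* $\sum_{i<n}(v_1+\dots+v_i)^2$. It suits ordered symbols such as income brackets.

Write $\langle f,h\rangle=\sum_jp_jf(j)h(j)$ and $|f|^2=\langle f,f\rangle$. Let $\mathcal H=\{f:\langle f,1\rangle=0\}$ and $D=\operatorname{diag}(p)$. Products and quotients of vectors are entrywise, $v(B)=\sum_{j\in B}v_j$, and $f\otimes f$ is the map $h\mapsto\langle f,h\rangle f$.

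Define the positive definite operator $W$ on $\mathcal H$ by $\langle f,Wf\rangle=\|pf\|^2$. Denote its eigenvalues by $\sigma_1^2\ge\dots\ge\sigma_{n-1}^2$, with $\sigma_k>0$, and its orthonormal eigenfunctions by $f_k$. Put
$$s=\sigma_1+\dots+\sigma_{n-1}.$$

For an arm $g$, let $P_g$ replace a function by its $p$-average on each cell. This is an orthogonal projection on $\mathcal H$ of rank at most $m-1$. The Fisher information of one pull in the direction $v=pf$ is
$$\sum_{B\text{ a cell of }g}\frac{v(B)^2}{p(B)}=|P_gf|^2. \tag{1}$$

**Definition 2 (Designs).** A *design* $w$ is a probability distribution on arms with at most $m$ cells. Its information operator is $M_w=\sum_gw(g)P_g$. Its *cost* is $\operatorname{tr}(WM_w^{-1})$, taken to be infinite if $M_w$ is singular. The minimum cost is denoted by $V_m(p)$.

The cost is the Cramér–Rao bound for the allocation $w$. Theorems 2 and 6 show that $V_m(p)/t$ is the asymptotic minimax error near $p$ among all adaptive algorithms, biased or not. Direct observation gives $V_n=\sum_k\sigma_k^2$. For the squared error, $V_n/t$ is the crude bound of [1].

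## III. Structural Properties of the Arms

This section identifies a large family of operators that occur as $M_w$.

### A. Generators

A *generator* is an operator on $\mathbb R^n$ that is self-adjoint for $\langle\cdot,\cdot\rangle$, annihilates constants, and has nonpositive off-diagonal entries. For each edge $e=\{i,j\}$, fix an orientation and put $b_e=1_i/p_i-1_j/p_j$, so that $\langle b_e,f\rangle=f(i)-f(j)$. The generators are exactly the operators
$$H=\sum_ec_e\,b_e\otimes b_e,\qquad c_{ij}=-p_iH_{ij}\ge0 .$$
We call the $c_e$ the conductances of $H$. The following closure properties are classical.

**Lemma 1.** *If $H\neq0$ is a generator, so are $H^{1/2}$ and $I-(I+H)^{-1}$. With $a=\max_iH_{ii}$, we have $-(H^{1/2})_{ij}\ge -H_{ij}/(2\sqrt a)$ for $i\ne j$.*

*Proof.* Both operators are self-adjoint and annihilate constants. Write $H=a(I-Q)$. Then $Q$ is stochastic and self-adjoint, so its spectrum lies in $[-1,1]$. On this interval, $\sqrt{1-x}=1-x/2-\sum_{k\ge2}\alpha_kx^k$ with summable $\alpha_k>0$. Hence
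$$H^{1/2}=\sqrt a\Big(I-\tfrac12Q-\sum_{k\ge2}\alpha_kQ^k\Big),\qquad (I+H)^{-1}=\sum_{k\ge0}\frac{a^kQ^k}{(1+a)^{k+1}} .$$
The claims follow because every $Q^k$ has nonnegative entries. ∎

### B. Forest arms

Let $r=n-m$. An acyclic set $F$ of $r$ edges is a spanning forest with $m$ trees, counting isolated vertices. It defines the arm that reports which tree contains $X$. Write $P_F$ for the projection of this arm, and set
$$\Delta(F)=\frac{\prod_{B\text{ a tree of }F}p(B)}{\prod_jp_j},\qquad c^F=\prod_{e\in F}c_e .$$
We use the same product notation for other index sets. The next lemma is a coefficientwise form of the forest identity of [7], [8].

**Lemma 2.** *Let $H$ be a generator with conductances $c_e$. Let $u_1,\dots,u_{n-1}$ be an orthonormal eigenbasis of $H$ on $\mathcal H$, with eigenvalues $h_k$. For every $f\in\mathcal H$,*
$$\sum_Fc^F\Delta(F)\big(1+|f-P_Ff|^2\big)=\sum_{R}h^R\Big(1+\sum_{k\in R}\langle f,u_k\rangle^2\Big). \tag{2}$$
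*Here $F$ ranges over forests with $m$ trees, and $R$ over $r$-element subsets of $\{1,\dots,n-1\}$.*

*Proof.* For a forest $F$, the Gram matrix of $(b_e)_{e\in F}$ is $\Gamma=N^\top D^{-1}N$, where $N$ is the signed incidence matrix of $F$. A maximal minor of $N$ is $\pm1$ if the omitted rows contain one vertex of each tree, and is zero otherwise. The Cauchy–Binet formula therefore gives $\det\Gamma=\Delta(F)$.

Let $A=I+f\otimes f$, and let $Z$ be the map into $\mathcal H$ with columns $\sqrt{c_e}\,b_e$, so that $ZZ^*=H$. The matrices $Z^*AZ$ and $AH$ have the same nonzero eigenvalues. Thus their principal $r\times r$ minors have the same sum. In the basis $(u_k)$, the minors of $AH$ are the terms on the right of (2).

The minor of $Z^*AZ$ indexed by an edge set $F$ vanishes if $F$ contains a cycle, since the $b_e$ are then dependent. Otherwise, with $y_e=\langle b_e,f\rangle$, it equals
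$$c^F\det(\Gamma+yy^\top)=c^F\Delta(F)(1+y^\top\Gamma^{-1}y).$$
The number $y^\top\Gamma^{-1}y$ is the squared length of the projection of $f$ onto the span of $(b_e)_{e\in F}$. That span is the orthogonal complement of the functions constant on each tree. So $y^\top\Gamma^{-1}y=|f-P_Ff|^2$. ∎

Taking $f=0$ in (2) shows that the weights $c^F\Delta(F)$ and $h^R$ have the same total. If this total is positive, normalize both to probability distributions. Then (2) says that
$$(\mathbb E P_F)\,u_k=\Pr(k\notin R)\,u_k\qquad\text{for all }k. \tag{3}$$
So a random forest carries the same information as a random set of $m-1$ eigendirections, even though the individual eigendirections need not be available as arms.

**Theorem 1 (Resolvents are designs).** *Let $H$ be a generator such that $(I+H)^{-1}$ has trace $m-1$ on $\mathcal H$. Then there is a design $w$ on arms with exactly $m$ cells such that $M_w=(I+H)^{-1}$.*

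*Proof.* By Lemma 1, $H'=I-(I+H)^{-1}$ is a generator. Let $c'_e$ be its conductances. Its eigenvalues $\rho_k=h_k/(1+h_k)$ lie in $[0,1)$ and sum to $r$. If $r=0$, then $H=0$ and the invertible arm works. Assume $r\ge1$.

Apply (2) to $H+xH'$ for $x\ge0$, and compare the coefficients of $x$. This shows that (2) remains true when $c^F\Delta(F)$ and $h^R$ are replaced by the nonnegative weights
$$w(F)=\Delta(F)\sum_{e\in F}c'_e\,c^{F\setminus e},\qquad \omega(R)=\sum_{l\in R}\rho_l\,h^{R\setminus l}. \tag{4}$$
At least $r$ of the $\rho_k$ are positive, so the common total is positive. After normalization, (3) therefore holds for these weights.

The weights $\omega$ are those of Sampford's design [9]. We compute its inclusion probabilities. Since $\rho_l=h_l(1-\rho_l)$ and $\sum_l\rho_l=r$,
$$\omega(R)=h^R\sum_{l\in R}(1-\rho_l)=h^R\sum_{l\notin R}\rho_l .$$
Fix $k$, and let $R_0$ range over the $(r-1)$-element sets not containing $k$. Then
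$$\sum_{R\ni k}\omega(R)=h_k\sum_{R_0}h^{R_0}\sum_{l\notin R_0\cup\{k\}}\rho_l=h_k\sum_{R\not\ni k}\omega(R).$$
The last step puts $R=R_0\cup\{l\}$ and uses (4). Hence $\Pr(k\notin R)=1/(1+h_k)$, and (3) completes the proof. ∎

## IV. Bounds on the Estimation Error

### A. Lower bounds

The two bounds of this subsection hold for every inner-product norm.

**Theorem 2 (Lower bound for any algorithm).** *For every algorithm, every $t$ and every $0<\delta<1/2$,*
$$\sup_{\theta:\ \max_j|\theta_j/p_j-1|\le2\delta}\varepsilon_\theta(t)\ \ge\ \frac{V_m(p)}{t/(1-2\delta)+\pi^2\delta^{-2}\sum_jp_j^{-1}} .$$

The proof is a van Trees argument and is given in the Appendix. To bound $V_m$, define
$$\Lambda_m=\min\Big\{\sum_k\frac{\sigma_k^2}{\mu_k}:\ 0<\mu_k\le1,\ \sum_k\mu_k\le m-1\Big\}.$$

**Lemma 3.** *For every $0\le J\le n-1$,*
$$V_m\ \ge\ \Lambda_m\ \ge\ \sum_{k\le J}\sigma_k^2+\frac1{m-1}\Big(\sum_{k>J}\sigma_k\Big)^2. \tag{5}$$
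*In particular, $V_m\ge s^2/(m-1)$. A design has cost $s^2/(m-1)$ if and only if $M_w=(m-1)W^{1/2}/s$.*

*Proof.* Put $\mu_k=\langle f_k,M_wf_k\rangle$. Since $M_w$ is an average of projections of rank at most $m-1$, we have $\mu_k\le1$ and $\sum_k\mu_k\le m-1$. By Cauchy–Schwarz, $\langle f_k,M_w^{-1}f_k\rangle\ge1/\mu_k$, with equality exactly when $f_k$ is an eigenfunction of $M_w$. This gives the first inequality.

For the second, use $\mu_k\le1$ for $k\le J$ and Cauchy–Schwarz for the remaining terms. When $J=0$, equality holds exactly when $\mu_k=(m-1)\sigma_k/s$ for all $k$. ∎

### B. Exact achievability

Now let the norm be a network norm, and let $G=D^{-1}L$. This is a generator that is invertible on $\mathcal H$. For $f\in\mathcal H$, the function $h=G^{-1}f$ satisfies $Lh=pf$, so $\|pf\|^2=\langle f,G^{-1}f\rangle$. Thus $W=G^{-1}$.

By Lemma 1, $G^{1/2}$ is also a generator. Let $\kappa_e$ be its conductances. The *forest design* draws a spanning forest with $m$ trees according to
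$$\Pr(F)\ \propto\ \prod_{e\in F}\kappa_e\prod_{B\text{ a tree of }F}p(B). \tag{6}$$

**Theorem 3 (Optimal arms).** *For every network norm and every positive $p$:*

1. *$V_2=s^2$, and the forest design attains it.*
2. *For every $m$, the forest design has cost at most*
$$V_n+\frac{V_2-V_n}{m-1}, \tag{7}$$
*which is less than $2V_m$.*
3. *If $\kappa_{ij}\ge(m-1)p_ip_j/s$ for all $i\ne j$, then $V_m=s^2/(m-1)$.*
4. *If $(m-1)\sigma_1>s$, then $V_m>s^2/(m-1)$.*

*Proof.* Apply (3) to $H=G^{1/2}$, whose eigenvalues on $\mathcal H$ are $1/\sigma_k$. The complement $T$ of $R$ has $m-1$ elements and probability proportional to $\prod_{k\in T}\sigma_k$. Fix $k$, and let $E_j$ be the $j$th elementary symmetric polynomial in $(\sigma_l)_{l\ne k}$. The information operator of the forest design has eigenfunction $f_k$, with eigenvalue
$$\mu_k=\Pr(k\in T)=\frac{\sigma_kE_{m-2}}{\sigma_kE_{m-2}+E_{m-1}}.$$
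Each monomial of $E_{m-1}$ occurs $m-1$ times in $E_1E_{m-2}$, and $E_1=s-\sigma_k$. Therefore
$$\frac{\sigma_k^2}{\mu_k}=\sigma_k^2+\sigma_k\frac{E_{m-1}}{E_{m-2}}\le\sigma_k^2+\frac{\sigma_k(s-\sigma_k)}{m-1}.$$
Summing over $k$ bounds the cost by $V_n+(s^2-V_n)/(m-1)$. For $m=2$ this equals $s^2$, so Lemma 3 gives part 1. Part 2 follows, since both $V_n$ and $s^2/(m-1)$ are at most $V_m$ by (5).

For part 3, note that the generator with conductances $p_ip_j$ is $f\mapsto f-\langle f,1\rangle$, which is the identity on $\mathcal H$. By hypothesis, the numbers
$$c_{ij}=\frac{s\,\kappa_{ij}}{m-1}-p_ip_j$$
are nonnegative, so they define a generator $H$. On $\mathcal H$ we have $(I+H)^{-1}=(m-1)W^{1/2}/s$, which has trace $m-1$. Theorem 1 supplies a design with this information operator, and Lemma 3 shows that it is optimal.

For part 4, the operator $(m-1)W^{1/2}/s$ has an eigenvalue larger than one. It is therefore not an average of projections, and Lemma 3 applies. ∎

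The law (6) picks $n-m$ of the vectors $\sqrt{\kappa_e}\,b_e$ with probability proportional to their Gram determinant. This is volume sampling, which takes polynomially many arithmetic operations [10].

**Remark 1.** Part 1 fails for general norms. Take $p_j\propto\zeta^j$ with $\zeta\to0$. Let $f$ be the centered version of the function that equals $0$ at $j=1$ and $p_j^{-1/2}$ at $j\ge2$. Then $|f|^2\to n-1$. A binary arm with cells $S$ and $S^c$, where $1\notin S$, has
$$|P_gf|^2=\frac{\big(\sum_{j\in S}\sqrt{p_j}-p(S)\sum_{j\ge2}\sqrt{p_j}\big)^2}{p(S)(1-p(S))}\to1 .$$
For the norm with $W=f\otimes f+\zeta I$, we get $s^2\to n-1$, while
$$V_2\ \ge\ \min_w\langle f,M_w^{-1}f\rangle\ \ge\ \frac{|f|^4}{\max_g|P_gf|^2}\ \to\ (n-1)^2 .$$

### C. The squared error

Let $\Sigma=D-pp^\top$, $d_j=p_j(1-p_j)$ and $\nu=\max_j\sqrt{d_j}$.

**Theorem 4.** *For the squared error, $s=\operatorname{tr}\Sigma^{1/2}$ and $\kappa_{ij}=-(\Sigma^{1/2})_{ij}$. The formula*
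$$V_m(p)=\frac{(\operatorname{tr}\Sigma^{1/2})^2}{m-1} \tag{8}$$
*holds if $m=2$ or $m-1\le s/(2\nu)$. It fails if $m-1>s/\nu$. For every $m\ge3$,*
$$\Lambda_m\le V_m\le\Lambda_{m-1}\le\frac{m-1}{m-2}\,\Lambda_m. \tag{9}$$

*Proof.* Put $\phi_j=1_j-p_j\in\mathcal H$. Then $\langle\phi_j,f\rangle=p_jf(j)$ for $f\in\mathcal H$, so $W=\sum_j\phi_j\otimes\phi_j$. The Gram matrix of the $\phi_j$ is $\Sigma$. Hence the $\sigma_k^2$ are the nonzero eigenvalues of $\Sigma$.

The matrix $C=DG^{1/2}$ is symmetric and positive semidefinite, its kernel is the constants, and $CD^{-1}C=L$. Here $L$ is the Euclidean projection onto $\mathcal T$. For $v\in\mathcal T$ we have $\Sigma D^{-1}v=v$, so $D^{-1}v-\Sigma^+v$ is constant. It follows that $C\Sigma^+C=L$, and hence $C=\Sigma^{1/2}$. This identifies $\kappa$.

The matrix $\Sigma$ is a generator for the uniform inner product, with largest diagonal entry $\nu^2$. Lemma 1 gives $\kappa_{ij}\ge p_ip_j/(2\nu)$. Also $\sigma_1\ge\nu$. The claims about (8) now follow from Theorem 3.

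In (9), the first inequality is Lemma 3. The last follows by multiplying a minimizer for $\Lambda_m$ by $(m-2)/(m-1)$. For the middle one we use arms of the kind used in [4].

Order the symbols so that $p_1\ge\dots\ge p_n$. Eigenvalue interlacing for $D-pp^\top$ gives $\sigma_k^2\ge p_{k+1}\ge d_{k+1}$. Let $\mu$ attain $\Lambda_{m-1}$, and set $\beta_1=1$ and $\beta_{k+1}=\mu_k$. Then $\beta$ lies in the polytope $\{\beta\in[0,1]^n:\sum_j\beta_j\le m-1\}$, whose vertices are integral. So there is a random set $S$ of size at most $m-1$ with $\Pr(j\in S)=\beta_j$.

Use the arm that reports $X$ if $X\in S$ and reports "other" if not. When $j\in S$, the range of its projection contains $\phi_j$. Thus $M_w\succeq(\beta_j/d_j)\,\phi_j\otimes\phi_j$ for every $j$, and in particular $M_w$ is invertible. Evaluating both quadratic forms at $M_w^{-1}\phi_j$ gives $\langle\phi_j,M_w^{-1}\phi_j\rangle\le d_j/\beta_j$. Since $\sum_jd_j=\sum_k\sigma_k^2$,
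$$V_m\le\sum_jd_j+\sum_kd_{k+1}\Big(\frac1{\mu_k}-1\Big)\le\sum_k\frac{\sigma_k^2}{\mu_k}=\Lambda_{m-1}.\qquad∎$$

### D. The number of arms needed

By the rank condition of [1, Theorem 1], $n-1$ suitable binary arms suffice for consistent estimation. Optimal estimation typically needs many more.

**Theorem 5.** *Consider the squared error with $m=2$. Every positive $p$ has an optimal design with at most $\binom n2$ arms. For Lebesgue-almost every $p$, no optimal design has fewer.*

*Proof.* The self-adjoint operators on $\mathcal H$ form a space of dimension $\binom n2$. By Theorem 3 and Carathéodory's theorem for cones, $W^{1/2}/s$ is a nonnegative combination of at most $\binom n2$ rank-one projections $P_g$. Taking traces shows that the weights sum to one.

For the converse, define two kinds of vectors indexed by pairs $\{i,j\}$. The cut vector $\chi_S$ equals $1$ if $S$ separates $i$ from $j$, and $0$ otherwise. The resistance vector is
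$$\Omega_p(i,j)=\langle b_{ij},W^{1/2}b_{ij}\rangle=(1_i-1_j)^\top(\Sigma^{1/2})^+(1_i-1_j).$$
By Lemma 3 and (1), every optimal design satisfies
$$\Omega_p=s\sum_{\{S,S^c\}}\frac{w(\{S,S^c\})}{p(S)(1-p(S))}\,\chi_S .$$
If it has fewer than $\binom n2$ arms, then $\Omega_p$ lies in one of finitely many proper subspaces, which do not depend on $p$. The map $p\mapsto\Omega_p$ is real analytic on the open simplex. So it suffices to show that the span $\mathcal U$ of all the vectors $\Omega_p$ is the whole space.

Combine $\lambda^{-1/2}=\pi^{-1}\int_0^\infty(\lambda+x)^{-1}x^{-1/2}dx$ with the Sherman–Morrison formula for $(\Sigma+xI)^{-1}$. With $y_j=p_j/(p_j+x)$, this gives
$$\Omega_p(i,j)=p_i^{-1/2}+p_j^{-1/2}+\frac1\pi\int_0^\infty\frac{(y_i-y_j)^2}{1-\sum_lp_ly_l}\,\frac{dx}{\sqrt x}.$$
Suppose that $p$ equals $a$ on a nonempty proper subset $S$ and equals $b>a$ elsewhere. Then
$$\Omega_p=\sum_jp_j^{-1/2}\chi_{\{j\}}+\gamma\chi_S\qquad\text{with }\gamma>0. \tag{10}$$
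The uniform distribution shows that $\sum_j\chi_{\{j\}}\in\mathcal U$. Taking $S=\{i\}$ in (10) and subtracting $b^{-1/2}\sum_j\chi_{\{j\}}$ shows that each $\chi_{\{i\}}\in\mathcal U$. Then (10) puts every $\chi_S$ in $\mathcal U$. Finally, $\chi_{\{i\}}+\chi_{\{j\}}-\chi_{\{i,j\}}$ is twice the unit vector of the pair $\{i,j\}$. ∎

## V. A Two-Round Learning Algorithm

The optimal design depends on the unknown distribution. As in [4] and [6], a short first round supplies a reference distribution for the second.

### A. Combining the observations

Fix a positive reference $p$ and a design $w$ of finite cost. Draw $g\sim w$, observe the cell $B$, and form
$$Y=p+p\,M_w^{-1}\psi,\qquad\psi=\frac{1_B}{p(B)}-1 . \tag{11}$$
For the squared error and the binary forest design, this is simply $Y=p+s\,\Sigma^{1/2}1_B/p(B)$.

**Lemma 4.** *For every true distribution $\theta$, we have $\mathbb E_\theta Y=\theta$ and*
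$$\mathbb E_\theta\|Y-\theta\|^2\le\max_j\frac{\theta_j}{p_j}\cdot\operatorname{tr}(WM_w^{-1}).$$
*Moreover, $V_m(p)\le\max_j(p_j/\theta_j)\,V_m(\theta)$ when $\theta$ is positive.*

*Proof.* We have $\mathbb E_\theta[\psi\mid g]=P_g(\theta/p-1)$, which gives unbiasedness. For $f\in\mathcal H$, the number $\langle\psi,f\rangle$ is the $p$-average of $f$ on $B$. So $\mathbb E_p\langle\psi,f\rangle^2=\langle f,M_wf\rangle$, and hence $\mathbb E_p\|Y-p\|^2=\operatorname{tr}(WM_w^{-1})$. The variance bound follows from
$$\mathbb E_\theta\|Y-\theta\|^2\le\mathbb E_\theta\|Y-p\|^2\le\max_j(\theta_j/p_j)\,\mathbb E_p\|Y-p\|^2 .$$

For the last claim, fix a $\|\cdot\|$-orthonormal basis of $\mathcal T$. In this basis, the cost of $w$ at $p$ is the trace of the inverse of the form $v\mapsto\sum_gw(g)\sum_Bv(B)^2/p(B)$. If $p\le a\theta$, this form is at least $1/a$ times the corresponding form at $\theta$. ∎

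### B. Choosing the arms

**Algorithm 1.** Given a budget of $t$ pulls, with $t$ large, let $u=\lceil\sqrt t\,\rceil$.

1. For each $j$, ask "is $X=j$?" $u$ times. Let $N_j$ count the positive answers, and define $\hat p$ by $\hat p_j\propto N_j+1$.
2. Take an optimal design $w$ for $\hat p$. For a network norm, this is given by (6) when $m=2$, and by (4) whenever Theorem 3(3) applies at $\hat p$.
3. Draw the remaining $t-nu$ arms independently from $w$. Return the average of the vectors (11), computed with reference $\hat p$.

**Theorem 6.** *For every $a>0$, Algorithm 1 satisfies $\varepsilon_\theta(t)\le(1+o(1))V_m(\theta)/t$ as $t\to\infty$, uniformly over all $\theta$ with $\min_j\theta_j\ge a$.*

*Proof.* Put $\xi_j=(N_j+1)/(u\theta_j)$ and $\Xi=\max_j\xi_j/\min_j\xi_j$. Then $\Xi=\max_j(\theta_j/\hat p_j)\max_j(\hat p_j/\theta_j)$. Conditioning on the first round and using both bounds of Lemma 4 gives
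$$\varepsilon_\theta(t)\le\frac{V_m(\theta)\,\mathbb E\,\Xi}{t-nu}.$$
We always have $\Xi\le(u+1)/a$. By Hoeffding's inequality, $|N_j/u-\theta_j|\le u^{-1/3}$ for all $j$, except with probability at most $2n\exp(-2u^{1/3})$. Hence $\mathbb E\,\Xi\to1$ uniformly. ∎

Lemma 4 also shows that $V_m$ is continuous. Letting $t\to\infty$ and then $\delta\to0$ in Theorem 2, we conclude that Algorithm 1 is locally asymptotically minimax at every positive $p$, with constant $V_m(p)$.

## VI. Worked Examples

The first three examples use the squared error.

*Three symbols.* Example 1 of [1] offers the three questions "is $X=j$?", which are all the nontrivial binary arms. Put $q=\sigma_1\sigma_2=\sqrt{3p_1p_2p_3}$. On $\mathcal T$ we have $\Sigma^{1/2}=(\Sigma+qI)/s$. So the optimal constant and the optimal allocation (6) are
$$V_2=\sum_jp_j(1-p_j)+2q,\qquad w_j=\frac{(1-p_j)(p_j+q)}{V_2}.$$
The term $2q$ is the exact excess over the crude bound.

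*Seven symbols.* For the distribution $(0.05,0.1,0.1,0.2,0.2,0.25,0.1)$ used in [1], the crude constant is $0.825$, while $V_2\approx4.7$. Here $s/(2\nu)\approx2.5$, so $V_3=V_2/2$ exactly.

*The uniform distribution.* Here $s=(n-1)/\sqrt n$ and $\kappa_{ij}=n^{-3/2}$. Theorem 3(3) applies for every $m$ and gives $V_m=(n-1)^2/(n(m-1))$.

*Income brackets.* For the cumulative error, the forest design is asymptotically optimal for all $m$ at once.

**Corollary 1.** *For the cumulative error and uniform $p$, as $n\to\infty$,*
$$V_m=(1+o(1))\,n\Big(\frac16+\frac{\ln^2n}{\pi^2(m-1)}\Big)$$
*uniformly in $2\le m\le n$. The cost of the forest design has the same asymptotics.*

*Proof.* The eigenvalues of $G=nL$ on $\mathcal H$ are $4n\sin^2(\pi k/2n)$. Thus $0\le\sigma_k-\sqrt n/(\pi k)=O(n^{-1/2})$ uniformly in $k$, and $s=\sqrt n\,(\pi^{-1}\ln n+O(1))$. Also $V_n=\sum_i\frac in(1-\frac in)\sim n/6$. The upper bound follows from (7).

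For the lower bound, use (5) with $J=\lceil\ln n\rceil$. The first sum is at least $(1-o(1))n/6$, and $\sum_{k>J}\sigma_k\sim\pi^{-1}\sqrt n\ln n$. ∎

For comparison, suppose that only the threshold questions "is $X\le i$?" are allowed. The cost of an allocation is then $\sum_i\frac in(1-\frac in)/w_i$, whose minimum is asymptotic to $\pi^2n^2/64$. Binary forest arms improve on thresholds by a factor of order $n/\ln^2n$. The corollary also shows that on the order of $\ln^2n$ outputs are necessary and sufficient to come within a constant factor of direct observation. A similar sum of singular values produces the constant $\pi^{-2}\ln^2n$ in differentially private counting [11].

## VII. Concluding Remarks

With binary arms, the best achievable error has a closed form for every positive distribution and every network norm. An optimal design takes the square root of the network and draws a spanning forest in it. Over an explicit range of $m$, one pull with $m$ outputs is worth exactly $m-1$ binary pulls. For the squared error, we have located the end of this range within a factor of two.

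We have not found a closed form for $V_m$ beyond that range. There it is bracketed by (5), (7) and (9). The optimality results are also asymptotic in $t$, and we have not determined how large $t$ must be in terms of $n$ and $p$.

## Appendix: Proof of Theorem 2

Let $z_1,\dots,z_n$ be independent, each with density $\lambda(z)=\delta^{-1}\cos^2(\pi z/2\delta)$ on $[-\delta,\delta]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\delta^2$. Put
$$\theta=p\,(1+z-\langle z,1\rangle).$$
Then $\theta$ is a distribution with $|\theta_j/p_j-1|\le2\delta$. We bound the error averaged over this prior. By conditioning on its internal randomness, we may assume that the algorithm is deterministic.

Let $g_\tau$ and $B_\tau$ be the arm and the observed cell at step $\tau$. For $f\in\mathcal H$, let $U(f)$ be the derivative, in $z$ along $f$, of the logarithm of the joint density of $z$ and the observations. Since $\theta$ moves with velocity $pf$,
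$$U(f)=\sum_jf(j)\frac{\lambda'(z_j)}{\lambda(z_j)}+\sum_{\tau=1}^t\frac{(pf)(B_\tau)}{\theta(B_\tau)} .$$
Given $z$, the terms of the second sum are martingale differences. Using (1) and $\theta\ge(1-2\delta)p$, we get
$$\mathbb E\,U(f)^2\le\frac{\pi^2}{\delta^2}\sum_jf(j)^2+\frac1{1-2\delta}\sum_{\tau=1}^t\mathbb E|P_{g_\tau}f|^2 . \tag{12}$$

The arm "is $X=j$?" has $|P_gf|^2=p_jf(j)^2/(1-p_j)$, so the prior term counts as extra pulls of these arms. The right side of (12) therefore equals $T\langle f,M_wf\rangle$ for a design $w$ that does not depend on $f$, where $M_w$ is invertible and
$$T=\frac t{1-2\delta}+\frac{\pi^2}{\delta^2}\sum_j\frac{1-p_j}{p_j}.$$

Let $\eta=(\tilde p(t)-\theta)/p\in\mathcal H$. Integration by parts in $z$ gives $\mathbb E[\langle\eta,f_k\rangle U(f)]=\langle f,f_k\rangle$. Take $f=M_w^{-1}f_k$ and apply Cauchy–Schwarz with (12). This yields
$$\mathbb E\langle\eta,f_k\rangle^2\ge\frac{\langle f_k,M_w^{-1}f_k\rangle}{T}.$$
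Multiplying by $\sigma_k^2$ and summing over $k$, we obtain
$$\mathbb E\|\tilde p(t)-\theta\|^2\ \ge\ \frac{\operatorname{tr}(WM_w^{-1})}{T}\ \ge\ \frac{V_m(p)}{T}.$$
Since $T$ is at most the denominator in Theorem 2, the result follows. ∎
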